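\documentclass[12pt]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\bcurl}{\mathbf{curl}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\PPP}{\mathbb{P}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\BDM}{\mathrm{BDM}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bt}{\boldsymbol{t}}
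\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}

\title[Multigrid for the Zeroth Fourier Mode]{Multigrid in Axisymmetric H(div): The Zeroth Fourier Mode and a Layer of Width $\sqrt h$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the multigrid V-cycle for the weighted $\bH(\dive)$ problem satisfied by the zeroth Fourier mode on an axisymmetric domain. The meridian domain is a polygon with a side on the axis, and it need not be convex. We use Raviart--Thomas or Brezzi--Douglas--Marini elements of any fixed degree on uniformly refined meshes. We prove that vertex patch smoothers fail for this mode: the contraction number is $1-\Theta(h^2)$. We then add to the smoother on each level an exact solve on a layer along the axis whose width is proportional to $h^\alpha$, $0<\alpha<1$, and we determine the order of the resulting convergence rate. For Raviart--Thomas elements the V-cycle converges uniformly if and only if $\alpha\le 1/2$, and for $\alpha=1/2$ its cost is linear, setup included. For Brezzi--Douglas--Marini elements no such layer is sufficient.
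\end{abstract}

\maketitle

\section{Introduction}

Let $\breve\Omega\subset\RRR^3$ be the solid generated by rotating a polygon $\Omega$ in the $(r,z)$ half-plane about the $z$-axis. A Fourier series in the angle $\theta$ splits the inner product of $\bH(\dive,\breve\Omega)$ into weighted inner products on $\Omega$, one for each mode $k$. For $k=0$ the azimuthal component contributes only a mass term. The remaining components $\bu=(u_r,u_z)$ solve a problem of the following form: find $\bu$ such that
\begin{equation}\label{problem}
\Lambda(\bu,\bv):=\int_\Omega\big(\bu\cdot\bv+\dive^0\bu\,\dive^0\bv\big)\,r\,drdz=\int_\Omega \boldsymbol{f}\cdot\bv\,r\,drdz\quad\text{for all }\bv,
\end{equation}
where $\dive^0\bu=\partial_ru_r+u_r/r+\partial_zu_z$. When the data are axisymmetric, no other mode is present.

Multigrid methods for the unweighted $\bH(\dive)$ problem were analyzed in \cite{AFW97,AFW00,H97}. Axisymmetric Laplace and Maxwell problems were treated with line relaxation in \cite{BH02} and with local smoothers in \cite{GP06,CGO10}. The closest work to ours is that of Oh \cite{Oh19}. It proves that the V-cycle with vertex patch smoothers converges uniformly for each fixed mode $k\ne0$, when $\breve\Omega$ is convex and the Fourier finite elements of \cite{Oh15} are used. The meridian components of those elements are lowest order Raviart--Thomas (RT) functions. The mode $k=0$ is left open in \cite{Oh19}, and no space is specified for it. The standard conforming choices are the RT and Brezzi--Douglas--Marini (BDM) spaces with $u_r=0$ on the axis. They are used for axisymmetric flow problems in \cite{Ervin13,AMRR15,NZ19}.

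In this paper we show that the theorem of \cite{Oh19} does not extend to $k=0$ with these spaces. This leads to a question that does not seem to have been asked: \emph{how far from the axis does the failure reach?} To measure this, we let the smoother on the level with meshsize $h_l$ solve exactly on the layer $\{r\le w_l\}$. Let $h$ be the finest meshsize and $\delta$ the contraction number of the V-cycle in the energy norm. For every fixed polynomial degree, on uniformly refined meshes of a Lipschitz polygon with a side on the axis, we obtain the following exact orders of $1-\delta$ (Theorem~\ref{main}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & RT & BDM\\ \hline
no layer & $h^2$ & $h^2$\\
$w_l=\beta h_l^\alpha$, with $0<\alpha<1$ and $\beta>0$ fixed & $\min\{1,h^{4\alpha-2}\}$ & $h^{2\alpha}$\\ \hline
\end{tabular}
\end{center}
Thus the critical width for RT elements is $\sqrt h$, whatever the degree. A layer of this width is just thin enough for nested dissection to factor it at linear cost. The slow convergence on thinner layers is not caused by the V-cycle. It persists with an exact coarse solve and any fixed number of smoothing sweeps (Theorem~\ref{slow}).

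The source of the difficulty is visible in the lowest order case. If $\bv=(a+br,c+bz)$ on a triangle, then $\dive^0\bv=3b+a/r$. A divergence-free RT function is therefore of the form $(0,c)$ on every triangle, and no nonzero one is supported in an interior patch. Roughly speaking, the divergence of a patch function at distance $r$ from the axis is at least $h/r^2$ times its size. This is harmless only when $r\gtrsim\sqrt h$.

It is well known that a robust smoother must capture the kernel of the dominant term \cite{S99,LWXZ07}. Failures of patch smoothers have recently been established for anisotropic diffusion \cite{KSP25} and for some stress elements in elasticity \cite{DK26}. The mismatch between $\dive^0$ and polynomial spaces is also known to cause spurious acoustic modes \cite{QRV21} and a loss of pressure-robustness \cite{LLMB26}. To our knowledge, its effect on multigrid has not been studied.

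The paper is organized as follows. Section~\ref{prelim} fixes the notation. Section~\ref{interp} gives estimates for a weighted interpolation operator, and section~\ref{strips} uses them to decompose finite element functions on strips parallel to the axis. The algorithm and the main theorems are stated in section~\ref{algo} and proved in section~\ref{analysis}. Section~\ref{cost} counts operations, and section~\ref{remarks} contains concluding remarks.

\section{Preliminaries}\label{prelim}

Throughout, $\Omega\subset\{r>0\}$ is a bounded Lipschitz polygon, $\Gamma_0=\partial\Omega\cap\{r=0\}$ is a nonempty union of sides, and $\breve\Omega$ is a Lipschitz domain. We do not assume that $\Omega$ is convex or simply connected. Let $\TT_1$ be a conforming triangulation of $\Omega$, and let $\TT_l$ arise from $\TT_{l-1}$ by joining edge midpoints. The meshsize of $\TT_l$ is $h_l=2^{1-l}h_1$. The finest level is $L\ge2$, and $h=h_L$.

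We write $\|\cdot\|_X$ and $|\cdot|_{i,X}$ for the \emph{unweighted} $L^2$ norm and $H^i$ seminorm on $X$. The operators
\[
\dive\bv=\partial_rv_r+\partial_zv_z,\qquad \rot\bv=\partial_rv_z-\partial_zv_r,\qquad \bcurl\phi=(\partial_z\phi,-\partial_r\phi)
\]
are the Cartesian ones in the $(r,z)$-plane. In this notation,
\[
\|\bv\|_\Lambda^2=\Lambda(\bv,\bv)=\int_\Omega r^{-1}\big(|r\bv|^2+|\dive(r\bv)|^2\big)\,drdz .
\]
The same integral over $X$ defines $\|\bv\|_{\Lambda,X}^2$. All integrals are evaluated exactly.

Fix one of the elements $\RT_p=\PPP_p^2+\bx\PPP_p$ with $p\ge0$, or $\BDM_p=\PPP_p^2$ with $p\ge1$. Let $\bC_l\subset\bH(\dive,\Omega)$ be the corresponding space on $\TT_l$, with the condition $v_r=0$ on $\Gamma_0$. This condition is what makes $\|\bv\|_\Lambda$ finite. The spaces are nested.

Let $D_{l,1},\dots,D_{l,N_l}$ be the vertex patches of $\TT_l$. Given a width $w_l\ge0$, let $D_{l,0}$ be the union of the triangles of $\TT_l$ that lie in $\{r\le w_l\}$. Set
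\[
\bC_{l,i}=\{\bv\in\bC_l:\operatorname{supp}\bv\subset D_{l,i}\},\qquad 0\le i\le N_l,
\]
and let $P_{l,i}$ be the $\Lambda$-orthogonal projection onto $\bC_{l,i}$. We call $\bC_{l,0}$ the layer space. It is trivial if $w_l=0$.

The symbols $\lesssim$ and $\simeq$ hide positive constants that depend only on $\Omega$, $\TT_1$, $p$ and, where they occur, $\alpha$ and $\beta$.

\begin{lemma}\label{crude}
Every $\bv\in\bC_l$ is a sum of functions $\bv_i\in\bC_{l,i}$, $1\le i\le N_l$, with
$\sum_i\|\bv_i\|_\Lambda^2\lesssim h_l^{-2}\int_\Omega r|\bv|^2$.
\end{lemma}

\begin{proof}
Expand $\bv$ in the usual basis and assign each basis function to a patch containing its support. For polynomials of bounded degree on a triangle $K$ we have $\int_Kr|\bv|^2\simeq(\max_Kr)\|\bv\|_K^2$. Hence the splitting is stable in the weighted $L^2$ norm, and it remains to show that $\|\bv\|_{\Lambda,K}^2\lesssim h_l^{-2}\int_Kr|\bv|^2$ for $\bv\in\bC_l$. Only the term $v_r/r$ is not covered by the usual inverse inequality. If $K$ does not touch the axis, then $r\gtrsim h_l$ on $K$. If $K$ touches it in one vertex, then $\max_Kr\simeq h_l$ and $\int_Kr^{-1}\lesssim h_l$. If $K$ has an edge on the axis, then $v_r/r$ is a polynomial. In each case the bound follows by scaling.
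\end{proof}

\section{Estimates for a Weighted Interpolation Operator}\label{interp}

In this section and the next, the \emph{element of level $l$} means $\RT_0$ if $l<L$ and the element of $\bC_L$ if $l=L$. This choice affects only the analysis. Let $I_l$ be its canonical interpolation operator, and let $Q_l$ be the $L^2(K)$-orthogonal projection onto the divergences of its shape functions. For $K\in\TT_l$ put
\[
[\bW]_{l,K}=\|\bW\|_K+h_l|\bW|_{1,K},\qquad [\bW]_l^2=\sum_{K\in\TT_l}[\bW]_{l,K}^2 .
\]
We use the standard facts \cite{BBF13} that, for $\bW\in H^1(K)^2$,
\begin{equation}\label{canon}
\dive I_l\bW=Q_l\dive\bW,\qquad [\bW-I_l\bW]_{l,K}\lesssim h_l|\bW|_{1,K}.
\end{equation}

The next operator turns a flux $\bW$ into a finite element function $\bv$ with $r\bv\approx\bW$. Related weighted interpolations appear in \cite{Ervin13,LLMB26}. Let $r_K=\min_Kr$. Set $\epsilon_K=h_l/r_K^2$ for an RT element and $\epsilon_K=1/r_K$ for a BDM element.

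\begin{lemma}\label{J}
There is a constant $M\ge3$ with the following property. Let $K\in\TT_l$ satisfy $r_K\ge Mh_l$, and let $\bW\in H^1(K)^2$. Then there is a unique shape function $\bv=J_l\bW$ with $I_l(r\bv)=I_l\bW$, and
\begin{equation}\label{J1}
r_K^{1/2}\|\bv\|_{\Lambda,K}\lesssim(1+\epsilon_K)[\bW]_{l,K}+\|\dive\bW\|_K .
\end{equation}
If $l<L$ and $\bW$ is smooth, then $\bB=\bW-r\bv$ has zero flux through each edge of $K$, and
\begin{align}
[\bB]_{l,K}&\lesssim h_l|\bW|_{1,K}+\frac{h_l}{r_K}\|\bW\|_K,\label{J2}\\
\|\dive\bB\|_K&\lesssim h_l|\dive\bW|_{1,K}+\frac{h_l}{r_K}\|\dive\bW\|_K+\frac{h_l}{r_K^2}[\bW]_{l,K}.\label{J3}
\end{align}
\end{lemma}

\begin{proof}
For a shape function $\bv$, \eqref{canon} and the inverse inequality give
\[
\|I_l(r\bv)-r_K\bv\|_K=\|I_l((r-r_K)\bv)\|_K\lesssim h_l\|\bv\|_K .
\]
For large $M$ the map $\bv\mapsto I_l(r\bv)$ is therefore invertible, and $\bv=J_l\bW$ satisfies
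\begin{equation}\label{J0}
r_K\|\bv\|_K\lesssim[\bW]_{l,K}.
\end{equation}
Let $g=\dive(r\bv)=r\dive\bv+v_r$. Then $Q_lg=Q_l\dive\bW$ and
\[
g-Q_lg=(I-Q_l)\big((r-r_K)\dive\bv+v_r\big).
\]
For a BDM element this gives $\|g-Q_lg\|_K\lesssim\|\bv\|_K\lesssim\epsilon_K[\bW]_{l,K}$.

For an RT element of index $p$, take $\bx_K\in K$ and write $\bv=\bv'+(\bx-\bx_K)\pi$. Here $\bv'\in\PPP_p^2$, and $\pi$ is homogeneous of degree $p$ in $\bx-\bx_K$. The leading part of $\dive\bv$ is $(p+2)\pi$, so $\|(I-Q_l)v_r\|_K\lesssim h_l\|\dive\bv\|_K$. Consequently
\[
\|g-Q_lg\|_K\lesssim h_l\|\dive\bv\|_K\le\frac{h_l}{r_K}\big(\|g-Q_lg\|_K+\|\dive\bW\|_K+\|\bv\|_K\big).
\]
For large $M$ we can absorb the first term on the right. By \eqref{J0},
\begin{equation}\label{osc}
\|g-Q_lg\|_K\lesssim\frac{h_l}{r_K}\|\dive\bW\|_K+\frac{h_l}{r_K^2}[\bW]_{l,K}.
\end{equation}
Since $r_K\|\bv\|_{\Lambda,K}^2\simeq r_K^2\|\bv\|_K^2+\|g\|_K^2$, estimate \eqref{J1} follows for both families.

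Finally, $I_l\bB=0$, and
\begin{align*}
\bB&=(I-I_l)\bW-(I-I_l)((r-r_K)\bv),\\
\dive\bB&=(I-Q_l)\dive\bW-(g-Q_lg).
\end{align*}
These identities give \eqref{J2} and \eqref{J3} by \eqref{canon}, \eqref{J0} and \eqref{osc}.
\end{proof}

Suppose that $\bW\in\bH(\dive,\Omega)$ is piecewise $H^1$ and vanishes on the triangles with $r_K<Mh_l$. We set $J_l\bW=0$ on those triangles. On an edge of any other triangle we have $r>0$, so the moments of $r(J_l\bW)\cdot\bn$ determine $(J_l\bW)\cdot\bn$. These moments are those of $\bW\cdot\bn$. Hence $J_l\bW\in\bC_l$. Note also that $J_l(r\bv)=\bv$ for every shape function $\bv$.

\section{A Decomposition into Strips}\label{strips}

In this section $w_l=\beta h_l^\alpha$ with $0<\alpha<1$ and $\beta>0$. For all integers $j$ define
\[
h_j=2^{1-j}h_1,\qquad \rho_j=\tfrac18\beta h_j^\alpha,\qquad S_j=\{(r,z)\in\RRR^2:\rho_j/2\le r\le5\rho_j\}.
\]
Each point lies in a bounded number of the strips $S_j$. Fix an integer $j_*\le1$ with $\rho_{j_*-1}\ge\max_\Omega r$. Fix also a level $l_0\ge2$ such that $\rho_l\ge2Mh_l$ for all $l\ge l_0$. Both are independent of $L$, and we assume that $L>l_0$.

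We use the strips with $j_*\le j<L$, for which $\rho_j\lesssim1$. Strip $j$ will be handled on the levels $l\ge j':=\max\{j,l_0\}$. Put
\begin{equation}\label{sigma}
\sigma=1+h^{1-2\alpha}\ \text{ for RT},\qquad \sigma=h^{-\alpha}\ \text{ for BDM}.
\end{equation}
If $l\ge j'$ and $K\in\TT_l$ lies in $S_j$, then $r_K\ge Mh_l$. Moreover $h_l/\rho_j^2\lesssim h_{j'}^{1-2\alpha}\lesssim\sigma$ and $1/\rho_j\lesssim h^{-\alpha}$. Therefore
\begin{equation}\label{eps}
1+\epsilon_K\lesssim\sigma\qquad\text{and}\qquad1+\epsilon_K\lesssim h_l^{-1}.
\end{equation}

We first localize the flux $r\bu$ to the strips. Multiplying by cutoff functions would not be stable, so we cut off a stream function instead.

\begin{lemma}\label{loc}
For $\bu\in\bC_L$ there are fields $\bW^j\in\bH(\dive,\RRR^2)$, $j_*\le j<L$, with the following properties. Each $\bW^j$ is supported in $\{\rho_j\le r\le4\rho_j\}$ and is $H^1$ on every triangle of $\TT_L$. Their sum equals $r\bu$ on $\Omega\cap\{r\ge4\rho_L\}$. The numbers
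\[
a_j^2=\rho_j^{-1}\big(\|\bW^j\|_{\RRR^2}^2+\|\dive\bW^j\|_{\RRR^2}^2+[\bW^j]_L^2\big)
\]
satisfy $\sum_ja_j^2\lesssim\|\bu\|_\Lambda^2$.
\end{lemma}

\begin{proof}
The field $u_r\be_r+u_z\be_z$ lies in $\bH(\dive,\breve\Omega)$. Since $\breve\Omega$ is Lipschitz, there is a bounded extension operator from this space to $\bH(\dive,\RRR^3)$ \cite{HLZ12}. Extend the field, and average the extension over the rotations about the axis and the reflections in planes containing the axis. The result is axisymmetric and has no azimuthal component. It defines an extension of $\bu$ to the half-plane, still denoted by $\bu$. With $f=\dive^0\bu$ we have
\[
\int_{r>0}r(|\bu|^2+f^2)\lesssim\|\bu\|_\Lambda^2 .
\]
Define
\[
\psi(r,z)=-\int_0^rs\,u_z(s,z)\,ds,\qquad \omega(r,z)=\int_0^rs\,f(s,z)\,ds .
\]
Hardy's inequality $\int_0^\infty F^2r^{-3}dr\le\int_0^\infty(F')^2r^{-1}dr$, valid when $F(0)=0$, gives
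\begin{equation}\label{hardy}
\int_{r>0}r^{-3}(\psi^2+\omega^2)\lesssim\|\bu\|_\Lambda^2 .
\end{equation}
We also have $r\bu=\bcurl\psi+\omega\be_r$. For smooth fields this follows by differentiating under the integral. The general case follows by radial mollification in $\RRR^3$ and Hardy's inequality.

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $\eta_j(r)=\chi(r/\rho_j)-\chi(r/\rho_{j-1})$ and
\[
\bW^j=\bcurl(\eta_j\psi)+\eta_j\omega\be_r=\eta_jr\bu-\eta_j'\psi\,\be_z .
\]
Then $\dive\bW^j=\eta_jrf+\eta_j'\omega$. Since $\rho_{j-1}<2\rho_j$, the function $\eta_j$ is supported in $[\rho_j,4\rho_j]$. Also $\sum_j\eta_j=1$ on $\Omega\cap\{r\ge4\rho_L\}$. This proves the claims about supports and about the sum.

On the support of $\eta_j$ we have $h\lesssim r\simeq\rho_j\lesssim1$, $|\eta_j'|\lesssim r^{-1}$ and $|\eta_j''|\lesssim r^{-2}$. Using $|\nabla\psi|\le r|\bu|+|\omega|$, we find
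\begin{align*}
|\bW^j|+|\dive\bW^j|&\lesssim r(|\bu|+|f|)+r^{-1}(|\psi|+|\omega|),\\
h|\nabla\bW^j|&\lesssim r(|\bu|+h|\nabla\bu|)+r^{-1}(|\psi|+|\omega|)\quad\text{on each }K\in\TT_L .
\end{align*}
Square these bounds, divide by $r$, integrate, and sum over $j$. The lemma follows from \eqref{hardy} and the inverse inequality.
\end{proof}

\begin{lemma}\label{split}
Let $j'<l\le L$. Let $\phi\in H^1(\Omega)$ be piecewise $H^2$ on $\TT_l$, and let $\bY\in H^1(\Omega)^2$. Suppose both vanish on the triangles not contained in $S_j$. Then $J_l(\bcurl\phi+\bY)=\sum_{i\ge1}\bv_i$, where $\bv_i\in\bC_{l,i}$ is supported in $S_j$, and
\begin{equation}\label{splitest}
\rho_j\sum_i\|\bv_i\|_\Lambda^2\lesssim\sigma^2\sum_{K\in\TT_l}\sum_{n=0}^2h_l^{2n-2}|\phi|_{n,K}^2+h_l^{-2}\|\bY\|_\Omega^2+|\bY|_{1,\Omega}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the piecewise linear hat functions of $\TT_l$. Set $\bZ_i=\bcurl(\lambda_i\phi)+\lambda_i\bY$ and $\bv_i=J_l\bZ_i$. Then $\dive\bZ_i=\dive(\lambda_i\bY)$. Apply \eqref{J1}, using the first bound in \eqref{eps} for the terms with $\phi$ and the second for those with $\bY$.
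\end{proof}

Next we decompose each $\bW^j$ over the levels. Let $\varphi$ be a smooth radial function on $\RRR^2$ with integral one, supported in the unit disc. Put $\varphi_l(\bx)=h_l^{-2}\varphi(\bx/h_l)$ for $l<L$, and let $\varphi_L$ be the Dirac mass. Define
\[
\bu_l^j=J_l(\varphi_l*\bW^j)\in\bC_l,\qquad j'\le l\le L .
\]

\begin{lemma}\label{multi}
The functions $\bu_l^j$ are supported in $S_j$ and satisfy $\|\bu_l^j\|_\Lambda\lesssim\sigma a_j$. For $l>j'$ we have $\bu_l^j-\bu_{l-1}^j=\sum_{i\ge1}\bv_{l,i}^j$, with $\bv_{l,i}^j\in\bC_{l,i}$ supported in $S_j$. Furthermore,
\begin{equation}\label{multiest}
\sum_{l>j'}\sum_{i\ge1}\Big(\|\bv_{l,i}^j\|_\Lambda^2+\|P_{l,i}\bu_{l-1}^j\|_\Lambda^2\Big)\lesssim\sigma^2a_j^2,
\end{equation}
and $P_{l,i}\bu_{l-1}^j=0$ for $i\ge1$ unless $D_{l,i}\subset S_j$.
\end{lemma}

\begin{proof}
We drop the index $j$ from $\bW^j$, $\bu_l^j$, $\rho_j$ and $a_j$, and we write $\bW_l=\varphi_l*\bW$. Every function constructed below is supported within distance $2h_{j'}$ of $\{\rho\le r\le4\rho\}$. A patch of level $l>j'$ that meets such a support lies within distance $3h_{j'}\le\rho/2$ of that strip, and hence in $S_j$. This proves the claims about supports.

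By Plancherel's theorem, for $s=1$ and $s=1/4$,
\begin{equation}\label{planch}
\sup_l\|\varphi_l*X\|_{\RRR^2}^2+\sum_{l<L}h_l^{2s}|\varphi_l*X|_{s,\RRR^2}^2\lesssim\|X\|_{\RRR^2}^2 .
\end{equation}
Together with \eqref{J1} and \eqref{eps}, this gives $\|\bu_l\|_\Lambda\lesssim\sigma a$. Since $J_l(r\bu_{l-1})=\bu_{l-1}$, we have
\[
\bu_l-\bu_{l-1}=J_l(\bW_l-\bW_{l-1})+J_l\bB_l,\qquad \bB_l=\bW_{l-1}-r\bu_{l-1}.
\]
We will apply Lemma~\ref{split} to each of the two terms.

\emph{The first term.} Let $\kappa_l$ be the convolution of $\varphi_l-\varphi_{l-1}$ with $\frac1{2\pi}\log|\bx|$. Then $\Delta\kappa_l=\varphi_l-\varphi_{l-1}$. By the mean value property, $\kappa_l$ vanishes for $|\bx|>h_{l-1}$. Since $\Delta=\nabla\dive-\bcurl\rot$,
\[
\bW_l-\bW_{l-1}=\bcurl\phi_l+\bY_l,\quad \phi_l=-\rot(\kappa_l*\bW),\quad \bY_l=\nabla(\kappa_l*\dive\bW).
\]
Let $d_l=\widehat\varphi_l-\widehat\varphi_{l-1}$ and $s_l=h_l|\xi|$. Then $|d_l|\lesssim\min\{s_l^2,s_l^{-2}\}$ for $l<L$, and $|d_L|\lesssim\min\{s_L^2,1\}$. On $\RRR^2$,
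\[
h_l^{2n-2}|\phi_l|_n^2\lesssim\int s_l^{2n-2}|d_l|^2|\widehat\bW|^2,\qquad
h_l^{2n-2}|\bY_l|_n^2\lesssim\int s_l^{2n-2}|d_l|^2|\widehat{\dive\bW}|^2 .
\]
The sum of $s_l^{2n-2}|d_l|^2$ over $l\le L$ is bounded uniformly in $\xi$ for $n=0,1$. For $n=2$ the same holds for the sum over $l<L$. The only term left is $h^2\sum_K|\phi_L|_{2,K}^2$. It is $\lesssim\rho a^2$, because $\bcurl\phi_L=\bW-\bW_{L-1}-\bY_L$ and $[\bW]_L^2\le\rho a^2$. Thus the right-hand sides of \eqref{splitest} for $(\phi_l,\bY_l)$ have sum $\lesssim\sigma^2\rho a^2$.

\emph{The second term.} Apply \eqref{J2} and \eqref{J3} on level $l-1$. We use \eqref{planch} and the geometric sums
\[
\sum_{l\ge j'}(h_l/\rho)^2\lesssim1,\qquad \sum_{l\ge j'}(h_l/\rho^2)^2\lesssim\sigma^2 .
\]
The result is
\begin{equation}\label{Best}
\sum_{l>j'}[\bB_l]_{l-1}^2\lesssim\rho a^2,\qquad \sum_{l>j'}\|\dive\bB_l\|_\Omega^2\lesssim\sigma^2\rho a^2 .
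\end{equation}
On each $K\in\TT_{l-1}$ the function $\dive\bB_l$ has mean zero. By \cite[Corollary I.2.4]{GR86} and scaling, there is $\bY\in H_0^1(K)^2$ with
\[
\dive\bY=\dive\bB_l,\qquad h_l^{-1}\|\bY\|_K+|\bY|_{1,K}\lesssim\|\dive\bB_l\|_K .
\]
Then $\bB_l-\bY=\bcurl\phi$ for some $\phi\in H^2(K)$. The edge fluxes of $\bB_l$ vanish, so we may choose $\phi$ to be zero at all three vertices. By scaling,
\[
h_l^{-1}\|\phi\|_K+|\phi|_{1,K}+h_l|\phi|_{2,K}\lesssim[\bB_l-\bY]_{l-1,K}\lesssim[\bB_l]_{l-1,K}.
\]
The tangential derivative of $\phi$ on an edge is $\pm\bB_l\cdot\bn$, so these local functions fit together to form $\phi\in H^1(\Omega)$. Lemma~\ref{split} and \eqref{Best} now complete the bound for the functions $\bv^j_{l,i}$.

\emph{The projections.} Let $\bv\in\bC_{l,i}$ with $\|\bv\|_\Lambda=1$ and $D=D_{l,i}\subset S_j$. Then $\|r\bv\|_D+\|\dive(r\bv)\|_D\lesssim\rho^{1/2}$. Insert $r\bu_{l-1}=\bW_{l-1}-\bB_l$ into $\Lambda(\bu_{l-1},\bv)$. The contribution of $\bB_l$ is $\lesssim\rho^{-1/2}(\|\bB_l\|_D+\|\dive\bB_l\|_D)$, and the squares of these bounds are summed by \eqref{Best}. The other contribution is
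\[
T=\int_D\frac{\bW_{l-1}}r\cdot r\bv+\frac{\dive\bW_{l-1}}r\,\dive(r\bv).
\]
Write $\bU_l=(\bW_{l-1},\dive\bW_{l-1})$.

Suppose first that $D$ does not touch $\partial\Omega$. Then $\bv\cdot\bn=0$ on $\partial D$. For every constant vector $\bc$ and every $\bx_0\in D$ we therefore have
\[
\int_D\dive(r\bv)=0,\qquad \int_D\bc\cdot r\bv=-\int_D\bc\cdot(\bx-\bx_0)\dive(r\bv).
\]
Subtracting the mean of $\bU_l/r$ over $D$ and using Poincar\'e's inequality, we get
\[
|T|\lesssim\rho^{-1/2}\big(h_l|\bU_l|_{1,D}+(h_l/\rho)\|\bU_l\|_D\big).
\]
By \eqref{planch}, the squares of these bounds have sum $\lesssim a^2$.

If $D$ touches $\partial\Omega$, we use $|T|\lesssim\rho^{-1/2}\|\bU_l\|_D$. Such a patch lies in the $2h_l$-neighborhood $\mathcal N$ of one of the finitely many lines containing a side of $\Omega$. H\"older's inequality and the embedding $\dot H^{1/4}(\RRR)\subset L^4(\RRR)$, applied across that line, give
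\[
\|\bU_l\|_{\mathcal N}^2\lesssim h_l^{1/2}|\bU_l|_{1/4,\RRR^2}^2 .
\]
By \eqref{planch} with $s=1/4$, these patches also contribute $\lesssim a^2$. Since $\|P_{l,i}\bu_{l-1}\|_\Lambda$ is the supremum of $\Lambda(\bu_{l-1},\bv)$ over such $\bv$, this proves \eqref{multiest}.
\end{proof}

\section{The Multigrid Algorithm}\label{algo}

A \emph{correction in a subspace} adds to the current iterate the Galerkin solution of the residual equation in that subspace. It multiplies the error by $I-P$, where $P$ is the $\Lambda$-orthogonal projection onto the subspace.

\begin{algorithm}[V-cycle with a layer]\label{V}
On level $1$, correct in $\bC_1$. On level $l\ge2$, proceed as follows.
\begin{enumerate}
\item Correct in $\bC_{l,0},\bC_{l,1},\dots,\bC_{l,N_l}$, in any fixed order.
\item Apply one cycle of level $l-1$, with zero initial guess, to the residual equation, and add the result.
\item Repeat the corrections of step (1) in the reverse order.
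\end{enumerate}
\end{algorithm}

With $w_l=0$ this is the algorithm of \cite{Oh19}, applied to \eqref{problem}. Let $F$ be the product of the factors $I-P$ met on the way down, from level $L$ to level $1$. The error operator of the cycle is $E_L=F^*F$, where the adjoint is taken with respect to $\Lambda$. Its contraction number is $\delta_L=\|E_L\|_\Lambda=\|F\|_\Lambda^2$. Our main result is the following.

\begin{theorem}\label{main}
Under the assumptions of section~\ref{prelim}, the following hold for all $L\ge2$.
\begin{enumerate}
\item If $w_l=0$ for all $l$, then $1-\delta_L\simeq h^2$ for both families of elements.
\item If $w_l=\beta h_l^\alpha$ with $0<\alpha<1$ and $\beta>0$, then
\[
1-\delta_L\simeq\begin{cases}\min\{1,h^{4\alpha-2}\}&\text{for }\RT_p,\ p\ge0,\\ h^{2\alpha}&\text{for }\BDM_p,\ p\ge1.\end{cases}
\]
\end{enumerate}
In particular, in case \textnormal{(2)} we have $\sup_L\delta_L<1$ if and only if the elements are RT elements and $\alpha\le1/2$.
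\end{theorem}

The upper bounds on $1-\delta_L$ hold for a much larger class of iterations. For an arbitrary width $w=w_L\ge0$, let
\[
\mu=\frac{(w+h)^4}{h^2}\ \text{ for RT},\qquad \mu=(w+h)^2\ \text{ for BDM}.
\]

\begin{theorem}\label{slow}
There is an initial error $\by\in\bC_L$ with $\|\by\|_\Lambda=1$ that has the following property. Let $m\ge1$, and let $\by'$ be the error after any finite sequence of steps of the following two kinds:
\begin{enumerate}
\item corrections in the patch spaces $\bC_{L,i}$, $i\ge1$, each patch being used at most $m$ times;
\item additions of elements of $\bC_{L-1}+\bC_{L,0}$ that do not increase the $\Lambda$-norm of the error.
\end{enumerate}
Then $\|\by'\|_\Lambda\ge1-Cm\mu$, where $C$ depends only on $\Omega$, $\TT_1$ and $p$.
\end{theorem}

This covers the W-cycle and the two-grid method. It shows that at least $c/\mu$ sweeps over the finest level are needed to halve the error $\by$.

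\section{Multigrid Analysis}\label{analysis}

We prove Theorem~\ref{slow} by constructing a functional that vanishes on the coarse space and on the layer space, and that is small on every patch space.

\begin{lemma}\label{functional}
There is $c_0>0$ such that, if $w+h\le c_0$, there exists a linear functional $\ell$ of norm one on $(\bC_L,\|\cdot\|_\Lambda)$ with
\[
\ell=0\ \text{ on }\bC_{L-1}+\bC_{L,0},\qquad \sum_{i\ge1}\big\|\ell|_{\bC_{L,i}}\big\|^2\lesssim\mu .
\]
\end{lemma}

\begin{proof}
Let $K_0\in\TT_1$ have an edge on the axis, and let $R_0$ be the distance from its third vertex to the axis. The vertical edges of $\TT_L$ in $K_0$ fill the segments $K_0\cap\{r=nt\}$, where $t=2^{1-L}R_0\simeq h$ and $n$ is an integer. Let $n$ be the smallest odd integer with $n\ge3$ and $nt>w$. Put $R=nt\simeq w+h$ and $\gamma=K_0\cap\{r=R\}$. For small $c_0$ we have $R\le R_0/2$, so $\gamma$ has length $\simeq1$. Let $\mathcal E$ be the set of edges in the middle fifth of $\gamma$. For small $c_0$ there are $\simeq h^{-1}$ of them, and all triangles used below lie in $K_0$.

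For $\bv\in\bC_L$ and $K\in\TT_L$, let $\bv^K$ be the polynomial on $\RRR^2$ that agrees with $\bv$ on $K$. The polynomial $g_K=\dive(r\bv^K)$ has degree at most $q$, where $q=p+1$ for RT and $q=p$ for BDM. Define
\[
G_K(r,z)=\int_0^rs\,v_z^K(s,z)\,ds,\qquad H_K(r,z)=\int_0^rg_K(s,z)\,ds .
\]
Then $\nabla G_K=(rv_z^K,\,H_K-rv_r^K)$. Suppose $K$ and $K'$ share an edge with unit tangent $\bt$. The normal component of $\bv^K-\bv^{K'}$ vanishes on that edge, and hence on the whole line through it. On that line,
\begin{equation}\label{tang}
\partial_{\bt}(G_K-G_{K'})=(H_K-H_{K'})\,t_z .
\end{equation}

For an edge $e\subset\gamma$, let $\bx_e$ be its midpoint, and let $K_e^+$ and $K_e^-$ be its right and left neighbors. Set
\[
\ell_e(\bv)=G_{K_e^+}(\bx_e)-G_{K_e^-}(\bx_e),\qquad \tilde\ell=\sum_{e\in\mathcal E}\ell_e .
\]
Since $n$ is odd, $K_e^+$ and $K_e^-$ lie in the same triangle of $\TT_{L-1}$. Since $R>w$, neither belongs to the layer. Thus $\tilde\ell$ vanishes on $\bC_{L-1}+\bC_{L,0}$.

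\emph{The functional is small on patches.} Let $e\in\mathcal E$ and $\bv\in\bC_{L,i}$ with $i\ge1$ and $\|\bv\|_\Lambda=1$. We may assume that $D_{L,i}$ contains a neighbor of $e$, since otherwise $\ell_e(\bv)=0$. Then $r\lesssim R$ on the patch, and the inverse inequality gives $\|g_K\|_{L^\infty(K)}\lesssim h^{-1}R^{1/2}$. A polynomial of degree $q$ grows by at most a factor $Cn^q$ from $K$ to distance $O(R)=O(nh)$. Therefore, within distance $O(R)$ of $\bx_e$,
\[
|H_K|\lesssim R^{3/2}n^qh^{-1}.
\]
A nonvertical edge near $\bx_e$ is parallel to a side of $K_0$, so the line through it meets the axis within distance $O(R)$. All the $G_K$ vanish on the axis. Integrating \eqref{tang} from there, we find that the two neighbors $K,K'$ of such an edge satisfy
\begin{equation}\label{jump}
|G_K-G_{K'}|\lesssim R^{5/2}n^qh^{-1}\quad\text{on that edge}.
\end{equation}

Now move up along $\gamma$ from $\bx_e$ and follow the difference $G_{K^+}-G_{K^-}$ between the right and left neighbors. Along one edge it changes by $\lesssim R^{3/2}n^q$, by \eqref{tang}. At a vertex we pass to the next pair of neighbors by crossing two nonvertical edges on each side of $\gamma$, so the change is bounded by \eqref{jump}. After a bounded number of edges both neighbors are outside the patch, and the difference is zero. Hence $|\ell_e(\bv)|\lesssim R^{5/2}n^qh^{-1}$. Each patch affects $O(1)$ edges, and $O(h^{-1})$ patches are involved. Therefore
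\begin{equation}\label{A}
\sum_{i\ge1}\big\|\tilde\ell|_{\bC_{L,i}}\big\|^2\lesssim R^5n^{2q}h^{-3}.
\end{equation}

\emph{The functional is large on $\bC_L$.} Let $\zeta(z)$ equal one on the middle half of $\gamma$ and zero outside its middle three quarters, with $|\zeta'|\lesssim1$. Define
\[
\tilde\bu=\Big(0,\ \zeta(z)\Big(\frac{r-R}t\Big)^p\Big)\quad\text{on }K_0\cap\{R<r<R+t\},
\]
and $\tilde\bu=0$ elsewhere. Then $\tilde\bu\in\bH(\dive,\Omega)$ and $|\dive\tilde\bu|\lesssim1$. Its interpolant $\bu=I_L\tilde\bu\in\bC_L$ is supported in the same column of triangles. On each of them, $\tilde\bu$ differs by $O(h)$ from a field in $\PPP_p^2$ whose first component is zero. Hence
\[
|\bu|\lesssim1,\qquad |u_r|\lesssim h\lesssim r,\qquad |\dive\bu|=|Q_L\dive\tilde\bu|\lesssim1,
\]
and so $\|\bu\|_\Lambda^2\lesssim Rh$. For $e\in\mathcal E$ we have $\bu=\tilde\bu$ on $K_e^+$ and $\bu=0$ on $K_e^-$. Thus
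\[
\ell_e(\bu)=\int_0^Rs\Big(\frac{s-R}t\Big)^pds=\frac{(-1)^pR^2n^p}{(p+1)(p+2)} .
\]
It follows that $\|\tilde\ell\|^2\gtrsim R^3n^{2p}h^{-3}$. By \eqref{A}, the functional $\ell=\tilde\ell/\|\tilde\ell\|$ satisfies the required bound, because $R^2n^{2(q-p)}\simeq\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{slow}]
If $w+h>c_0$, then $\mu\ge c_0^2$, and the claim is trivial for $C\ge c_0^{-2}$. Otherwise let $\by$ be the $\Lambda$-Riesz representative of the functional in Lemma~\ref{functional}, and put $\vartheta=\|\by'\|_\Lambda\le1$. Let $\bc_1,\bc_2,\dots$ be the functions subtracted from the error in the steps of kind (1). Each such step lowers the squared norm of the error by $\|\bc_n\|_\Lambda^2$, and no step raises it. Hence $\sum_n\|\bc_n\|_\Lambda^2\le1-\vartheta^2$. Steps of kind (2) do not change the value of $\ell$. Therefore
\[
1-\vartheta\le\ell(\by)-\ell(\by')=\sum_n\ell(\bc_n)\lesssim(m\mu)^{1/2}(1-\vartheta^2)^{1/2}.
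\]
Since $1-\vartheta^2\le2(1-\vartheta)$, this gives $1-\vartheta\lesssim m\mu$.
\end{proof}

For the opposite bounds we use the following consequence of the argument of Xu and Zikatanov \cite{XZ02}. We include its short proof, because the order of the levels matters here.

\begin{lemma}\label{XZ}
Suppose that for every $\bu\in\bC_L$ there are $\bu_l\in\bC_l$, with $\bu_1=0$ and $\bu_L=\bu$, and splittings $\bu_l-\bu_{l-1}=\sum_{i\ge0}\bv_{l,i}$ with $\bv_{l,i}\in\bC_{l,i}$, such that
\begin{equation}\label{cond}
\sum_{l=2}^L\sum_{i\ge0}\Big(\|\bv_{l,i}\|_\Lambda^2+\|P_{l,i}\bu_{l-1}\|_\Lambda^2\Big)\le A\|\bu\|_\Lambda^2 .
\end{equation}
Then $1-\delta_L\gtrsim A^{-1}$.
\end{lemma}

\begin{proof}
Number the subspaces in the order in which $F$ visits them, with projections $P_n$ and components $\bv_n$. The component in $\bC_1$ is zero. Let $\by_0=\bu$ and $\by_n=(I-P_n)\by_{n-1}$. Then $\bu=\by_{n-1}+\sum_{n'<n}P_{n'}\by_{n'-1}$, and hence
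\[
\|\bu\|_\Lambda^2=\sum_n\Lambda(\bu,\bv_n)=\sum_n\Lambda\Big(P_n\by_{n-1},\,P_n\sum_{n'\ge n}\bv_{n'}\Big).
\]
We have $\sum_n\|P_n\by_{n-1}\|_\Lambda^2=\|\bu\|_\Lambda^2-\|F\bu\|_\Lambda^2$. If subspace $n$ is on level $l\ge2$, then $\sum_{n'\ge n}\bv_{n'}$ is $\bu_{l-1}$ plus some of the $\bv_{l,i}$. Each triangle of $\TT_l$ lies in at most four of the sets $D_{l,i}$. So \eqref{cond} gives $\sum_n\|P_n\sum_{n'\ge n}\bv_{n'}\|_\Lambda^2\lesssim A\|\bu\|_\Lambda^2$. The Cauchy--Schwarz inequality now yields $\|\bu\|_\Lambda^2\lesssim A(\|\bu\|_\Lambda^2-\|F\bu\|_\Lambda^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
One V-cycle is a sequence of steps as in Theorem~\ref{slow}, with $m=2$. Hence $1-\delta_L\lesssim\min\{1,\mu\}$, which gives all the upper bounds on $1-\delta_L$.

Taking $\bu_l=0$ for $l<L$ and using Lemma~\ref{crude}, we obtain \eqref{cond} with $A\lesssim h^{-2}$ for any choice of widths. This proves part (1). It also proves part (2) when $L\le l_0$.

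It remains to prove \eqref{cond} with $A\lesssim\sigma^2$ when $w_l=\beta h_l^\alpha$ and $L>l_0$, where $\sigma$ is given by \eqref{sigma}. With the functions of Lemma~\ref{multi}, set
\[
\bu_l=0\ \ (l<l_0),\qquad \bu_l=\sum_{j\le l}\bu_l^j\ \ (l_0\le l<L),\qquad \bu_L=\bu .
\]
Split $\bu_{l_0}$ by Lemma~\ref{crude}. Since $l_0$ is fixed, this contributes $\lesssim\sigma^2\sum_ja_j^2$ to \eqref{cond}. For $l>l_0$ define
\[
\bv_{l,i}=\sum_{j<l}\bv_{l,i}^j\ \ (i\ge1),\qquad \bv_{l,0}=\bu_l^l\ \ (l<L),\qquad \bv_{L,0}=\bu-\sum_{j<L}\bu_L^j .
\]
Then $\sum_{i\ge0}\bv_{l,i}=\bu_l-\bu_{l-1}$.

We check that $\bv_{l,0}$ belongs to the layer space. For $l<L$ this holds because $S_l\subset\{r\le8\rho_l\}$ and $8\rho_l=w_l$. For $l=L$, Lemma~\ref{loc} shows that $\sum_j\bu_L^j=J_L(r\bu)=\bu$ on every triangle in $\{r\ge4\rho_L\}$. All other triangles lie in $\{r\le w_L\}$.

The strips have bounded overlap, so Lemma~\ref{multi} gives
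\[
\sum_{l>l_0}\sum_{i\ge0}\|\bv_{l,i}\|_\Lambda^2+\sum_{l>l_0}\sum_{i\ge1}\|P_{l,i}\bu_{l-1}\|_\Lambda^2\lesssim\|\bu\|_\Lambda^2+\sigma^2\sum_ja_j^2 .
\]
Finally, the layer $D_{l,0}$ meets $S_j$ only if $\rho_j/2\le8\rho_l$, that is, only if $l-j\le4/\alpha$. Hence
\[
\sum_{l>l_0}\|P_{l,0}\bu_{l-1}\|_\Lambda^2\lesssim\sum_{l>l_0}\ \sum_{l-4/\alpha\le j<l}\|\bu_{l-1}^j\|_\Lambda^2\lesssim\sigma^2\sum_ja_j^2 .
\]
By Lemma~\ref{loc}, $\sum_ja_j^2\lesssim\|\bu\|_\Lambda^2$. Lemma~\ref{XZ} gives $1-\delta_L\gtrsim\sigma^{-2}$, and the proof is complete.
\end{proof}

\section{Computational Cost}\label{cost}

The critical layer is $\simeq h^{-1/2}$ elements thick, but it does not change the order of the cost.

\begin{prop}
Let $w_l=\beta\sqrt{h_l}$, and suppose the element matrices are given. Then the setup of Algorithm~\ref{V} and each cycle require $O(\dim\bC_L)$ arithmetic operations.
\end{prop}

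\begin{proof}
The patch corrections and grid transfers on level $l$ cost $O(h_l^{-2})$. For the layer we use nested dissection \cite{G73}. Let $b=w_l/h_l\simeq h_l^{-1/2}$. Cover the layer by a stack of $O(1/w_l)$ squares of side $w_l$. Subdivide each square recursively into four, down to side $\simeq h_l$, and assign triangles to squares by their barycenters.

A square of side $sh_l$ shares $O(s)$ unknowns with the triangles outside it. Merging its four children and eliminating the unknowns that become interior takes $O(s^3)$ operations and $O(s^2)$ storage. Summing over the dyadic values of $s$, we get $O(b^3)$ operations and $O(b^2\log(2+b))$ storage for each square of side $w_l$. The remaining system has $O(b/w_l)$ unknowns and bandwidth $O(b)$.

The factorization therefore costs $O(b^3/w_l)=O(h_l^{-2})$. Each later solve costs $O(h_l^{-3/2}\log(2+b))$. The sum over the levels is $O(h^{-2})=O(\dim\bC_L)$.
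\end{proof}

\section{Concluding Remarks}\label{remarks}

For the zeroth Fourier mode with RT or BDM elements, the V-cycle with vertex patch smoothers does not converge uniformly. For RT elements, an exact solve on a layer of width $\sqrt h$ restores uniform convergence at linear cost and without convexity, and the exponent $1/2$ cannot be increased. For BDM elements, Theorem~\ref{slow} rules out every layer whose width tends to zero.

These results concern the exactly integrated form \eqref{problem}, a fixed polynomial degree and uniform refinement. They do not cover discretizations that project the divergence or that take $r\bu$ as the polynomial unknown. We have not carried out numerical experiments, and the constants are not explicit. It remains open whether line relaxation parallel to the axis can replace the layer solve, in particular for BDM elements.

\end{document}
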